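\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Exponential Separations between Power Schedules\\ in Stochastic Power Homotopy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Progressive Power Homotopy (Prog-PowerHP; Xu, 2026) maximizes $\E_{x}[f_w(x)]$ with stochastic gradients of $e^{Nf_w(x)}$, and raises the power $N$ as it runs. Its convergence theory does not show that changing the power has any benefit. We prove that the benefit can be exponential, and also that every increasing schedule can be exponentially slower than a decreasing one. The lower bounds hold for all adaptive randomized methods that see only these gradients, one per fresh sample. For any sequence of $m$ powers, we construct objectives on $\R^d$ that satisfy Xu's assumptions on the objective. One mini-batch step per power approximates their global maximizer with polynomially many samples. In contrast, $e^{\Omega(d/m)}$ samples are needed if the powers used do not pass, in order, within a polynomial factor of the given ones. We also determine the cost of avoiding a range of powers. For nonpositive Lipschitz $f$, the mean gradient at power $P$ can be estimated from $n$ gradients at powers outside $(P/q,qP)$ with error $O(n^{-\omega/2})$, where $\omega=\frac4\pi\arctan q^{-1/2}$, and this exponent is optimal.
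\end{abstract}

\section{Introduction}
We study the stochastic optimization problem
\begin{equation}\label{objective}
\max_{w\in\R^d} G(w):=\E_{x\sim\mathcal D}[f_w(x)],
\end{equation}
where $G$ need not be concave and has a unique global maximizer $w^*$. Gaussian homotopy methods, such as SLGH \cite{slgh}, replace $G$ by a Gaussian average whose radius shrinks over time. GS-PowerOpt \cite{poweropt} and GS-PowerHP \cite{powerhp} treat deterministic objectives, and exponentiate them with a fixed power before averaging. Xu's Prog-PowerHP \cite{xu} exponentiates each sample, which gives the surrogate
\[
F_{N,\sigma}(\mu):=\E_{w\sim\mathcal N(\mu,\sigma^2I_d),\,x\sim\mathcal D}\big[e^{Nf_w(x)}\big].
\]
It runs stochastic gradient ascent on $F_{N,\sigma}$ while $N$ increases and $\sigma$ decreases.

The increasing power is the main new ingredient of \cite{xu}, but the analysis there gives no reason to prefer it to a constant power. The location of the limit is controlled by the final power, and the increments enter the rate only as an extra error term. This leaves three questions. Can a changing power do something that no fixed power can, whichever optimizer is used? Is increasing the right order? How much is lost when a schedule jumps over a range of powers?

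We answer these questions for \emph{power-gradient methods}. Such a method repeatedly chooses a power $N$ and a point $w$, and receives $e^{Nf_w(x)}\nabla_wf_w(x)$ for a fresh sample $x$. It sees neither $x$ nor $f_w(x)$, and is otherwise unrestricted.

\medskip
\noindent\textbf{Contribution.} All our examples satisfy the assumptions that \cite{xu} places on the objective.

First, any finite sequence of powers can be made both sufficient and, up to a multiplicative tolerance, necessary (Theorems~\ref{upper} and~\ref{lower}). In particular, there are objectives on which Prog-PowerHP approximates $w^*$ with $\mathrm{poly}(d)$ gradients, while every power-gradient method with a fixed power needs more than $e^{d/10}$. There are also objectives on which a decreasing schedule needs $\mathrm{poly}(d)$ gradients, while every power-gradient method with nondecreasing powers needs more than $e^{d/10}$. In both examples the powers, the step size and the inverse optimality gap are polynomial in $d$. Each further power, and each further decrease of the power, can give another exponential gain (Corollary~\ref{wrapup}).

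Second, for nonpositive Lipschitz $f$ we find the optimal exponent for estimating the mean gradient at power $P$ from powers outside $(P/q,qP)$ (Theorem~\ref{emulate} and Corollary~\ref{sharp}). On our examples, avoiding this window turns a cost of $J$ gradients into $J^{1/\omega+o(1)}$, where
\begin{equation}\label{omega}
\omega=\omega(q):=\frac4\pi\arctan q^{-1/2}\in(0,1).
\end{equation}
For instance, $q=3$ turns $J$ into $J^{3/2+o(1)}$.

Third, the separation from fixed powers persists when a query averages gradients at many points that share one sample (Theorem~\ref{population}). This version uses objectives of exponentially small amplitude.

\medskip
\noindent\textbf{Related Work.} Jang et al.\ \cite{jang} extend power smoothing to other transforms and kernels, and Yi et al.\ \cite{yi} prove convergence of a method that anneals the temperature together with the radius. The closest separations that we know are those of Wegener \cite{wegener}, between simulated annealing and the Metropolis algorithm, and of Ozgul et al.\ \cite{ozgul}, between decaying and fixed step sizes in SGD. Their lower bounds concern one specific dynamics with a frozen parameter. Ours allow arbitrary processing of the gradients, and they constrain the whole sequence of parameter values.

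Exponentiating individual losses is known as tilting \cite{term}. That the choice of loss or a reweighting of the data can change the complexity of gradient-based learning was shown in \cite{joshi,abbe}. Our proofs draw on several classical ideas. Densities that are nearly invisible in a range of projections come from limited-angle tomography \cite{natterer}. Polyanskiy et al.\ \cite{psw} obtain sharp sample exponents from extremal problems for analytic functions. Our estimator is a formula of Carleman type \cite{aizenberg}. Revealing blocks of coordinates one at a time follows the chain constructions of \cite{carmon,arjevani}.

\section{The Proposed Objectives}
Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

\subsection{Motivations}
For $N\ge0$, write
\[
g_N(w,x):=e^{Nf_w(x)}\nabla_wf_w(x),
\qquad\text{so that}\qquad \nabla F_{N,\sigma}(\mu)=N\,\E[g_N(w,x)].
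\]
Suppose that $d=1$ and that a sample has value $-t$ and derivative $se^{-\ell}$, with $s=\pm1$. Then $g_N=se^{-(Nt+\ell)}$. A gradient at power $N$ thus reveals the sign and one linear projection of $(t,\ell)$. Changing the power changes the direction of projection. We will correlate $s$ with a coordinate of $w^*$ in such a way that the correlation almost disappears outside a prescribed range of directions.

One obstacle remains. Wherever the gradient is nonzero, a very large power reveals the value of the sample, because $N^{-1}\log\|g_N\|\to f_w(x)$. The law of this value has to change with $w$, or the surrogate would have no slope. We place the informative part of that change in samples that are locally constant, since these return zero at every power.

\subsection{Gradient Queries}
We use Assumptions 2--4 of \cite{xu}, with the upper bound of $f$ normalized to zero.

\begin{assumption}\label{reg}
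For every $x$, the function $w\mapsto f_w(x)$ is nonpositive and $L_0$-Lipschitz, and its gradient is $L_1$-Lipschitz. The function $\Psi(w):=\operatorname{ess\,sup}_xf_w(x)$ satisfies $\sup_{\|w-w^*\|\ge\delta}\Psi(w)<\Psi(w^*)$ for all $\delta>0$. For each $\epsilon>0$, the probability $\Prob(f_w(x)\ge\Psi(w)-\epsilon)$ is bounded away from zero for $w$ near $w^*$.
\end{assumption}

The update of Prog-PowerHP is
\begin{equation}\label{update}
\mu_t=\mu_{t-1}+\frac{\alpha_tN_t}{KJ}\sum_{h=1}^K\sum_{j=1}^J g_{N_t}(w_h,x_j),
\qquad w_h\sim\mathcal N(\mu_{t-1},\sigma_t^2I_d),\quad x_j\sim\mathcal D,
\end{equation}
with independent draws, powers $N_t=N_{t-1}+\phi_t\Delta$ and radii $\sigma_t=b+\sigma_0\beta^t$. Here $\phi_t>0$ and $\sum_t\phi_t=1$. Any finite, strictly increasing sequence of positive powers, with any positive step sizes, is the beginning of a schedule admissible in \cite{xu}. We also consider (\ref{update}) with powers in other orders.

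A \emph{power-gradient method with budget $Q$} is a randomized algorithm that makes at most $Q$ adaptive queries $(N,w)\in[0,\infty)\times\R^d$. Each query returns $g_N(w,x)$, exactly, for a fresh $x\sim\mathcal D$. The method knows the family of objectives but has no other information about the given member. It ends by listing at most $Q$ candidates, and it \emph{succeeds} if one of them is at distance less than $1$ from $w^*$.

This class contains (\ref{update}) with $K=1$ under every tuning. The list can contain all iterates, so a final validation step cannot help. The class also contains mini-batch SGD, momentum, Adam and AdamW, applied to $f$ (the case $N=0$) or to $e^{Nf}$. Some restriction on function values is needed for our questions to make sense, since a method that reads $f_w(x)$ can convert one power into any other.

For $q>1$, define the \emph{window} $I_q(P):=(P/q,qP)$. A run \emph{follows} the sequence $(P_1,\dots,P_m)$ if there are indices $t_1<\dots<t_m$ such that the power of query $t_i$ lies in $I_q(P_i)$ for each $i$.

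\subsection{Our Construction}\label{construction}
Fix $q>1$ and an integer $k\ge2$, and let $\omega$ be as in (\ref{omega}). Define the probability density
\[
p(t,\ell):=4(1+t)^{-3}(1+\ell)^{-3},\qquad t,\ell\ge0 .
\]
We use the same symbol for a density and its measure.

\begin{lemma}\label{density}
There is a real function $\nu$ on $\R\times[0,\infty)$, zero for $t\le0$, with the following properties.
\begin{enumerate}
\item $\nu$, $\partial_t\nu$ and $\partial_t^2\nu$ are continuous and bounded in absolute value by $p$.
\item $\iint e^{-\ell}\nu=0$ and $\lambda_0:=\iint e^{-t-\ell}\nu\ge ck^{-6}e^{-\omega k/2}$.
\item For every $r\in[0,\infty)\setminus(1/q,q)$ and every Borel set $U\subset\R$,
\[
\big|\nu(\{rt+\ell\in U\})\big|\le\tfrac12e^{-k/2}\,p(\{rt+\ell\in U\}).
\]
\end{enumerate}
\end{lemma}

The next lemma realizes $\nu$ at every point of an interval by a random function with a Lipschitz derivative. Put $\lambda:=e^{-2}\lambda_0/24\le1$.

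\begin{lemma}\label{profile}
There are laws $\mathcal Q_{-1},\mathcal Q_0,\mathcal Q_1$ on a finite-dimensional family of functions $Y:[-\frac12,\frac12]\to(-\infty,-1]$ such that $|Y'|\le1$, $Y'$ is $1$-Lipschitz, and $\E|Y(0)|\le C$. Moreover, for $u=\pm1$ and every $\theta\in[-\frac12,\frac12]$:
\begin{enumerate}
\item $\E_{\mathcal Q_u}[Y'(\theta)]=0$ and $\big|\E_{\mathcal Q_u}[e^{Y(\theta)}Y'(\theta)]-u\lambda\big|\le|\theta|$.
\item For $r\in[0,\infty)\setminus(1/q,q)$, the law of $e^{rY(\theta)}Y'(\theta)$ under $\mathcal Q_u$ has a density in $[1-e^{-k/2},1+e^{-k/2}]$ with respect to its law under $\mathcal Q_0$.
\end{enumerate}
\end{lemma}

Now let $P_1,\dots,P_m>0$ be arbitrary, with repetitions allowed, and let $\bar P:=\max_iP_i$. Set $d=5km$, and split $w\in\R^d$ into blocks $w^{(1)},\dots,w^{(m)}$ of length $5k$. Fix two smooth functions, independent of all parameters:
\begin{itemize}
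\item $\rho:\R\to[-\frac12,\frac12]$ is nondecreasing, with $\rho(y)=y$ for $|y|\le\frac14$ and $\rho'(y)=0$ for $|y|\ge\frac12$;
\item $\Gamma:[0,\infty)\to[0,1]$ equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$.
\end{itemize}
The objectives are indexed by $u\in\{\pm1\}^d$. Define the gates $\Gamma_1\equiv1$ and $\Gamma_i(w):=\Gamma(\|w^{(i-1)}-u^{(i-1)}\|)$ for $i\ge2$. For a coordinate $j$ in block $i$, put $\theta_j(w):=\Gamma_i(w)\rho(w_j)$.

With probability $1/2$, the sample $x$ is the \emph{peak sample}, for which
\begin{equation}\label{peak}
f_w(x)=\big((1-\|w-u\|^2)_+^2-1\big)/\bar P .
\end{equation}
Otherwise it is a \emph{hint sample} $x=(j,Y)$, where $j$ is uniform on $\{1,\dots,d\}$ and $Y\sim\mathcal Q_{u_j}$. If $j$ lies in block $i$, then
\begin{equation}\label{hint}
f_w(x)=Y(\theta_j(w))/P_i .
\end{equation}

\section{Complexity Analysis}
Section~\ref{sec-follow} shows that following the sequence is sufficient and necessary. Section~\ref{sec-skip} shows that the resulting exponent is optimal, and Section~\ref{sec-pop} treats $K>1$. The lemmas and theorems are proved in the Appendix.

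\subsection{Following the Prescribed Powers}\label{sec-follow}

\begin{lemma}\label{valid}
The objectives (\ref{peak})--(\ref{hint}) satisfy Assumption~\ref{reg}, with $w^*=u$ and $L_0,L_1\le C/\min_iP_i$. Furthermore, $G(w^*)-G(w)=1/(2\bar P)$ whenever $\|w-w^*\|\ge1$.
\end{lemma}

\begin{theorem}\label{upper}
Consider the objectives of Section~\ref{construction}. Let $0<\delta\le\frac14$ and
\[
J\ge Cm^4k^{14}\delta^{-2}e^{\omega k}.
\]
Run $m$ steps of (\ref{update}) with $\mu_0=0$, $K=1$, $N_t=P_t$, $\alpha_t=2d/\lambda$ and any radii $\sigma_t\le J^{-1/2}$. For every $u$, we have $\|\mu_m-w^*\|\le\delta$ with probability at least $0.9$.
\end{theorem}

\begin{theorem}\label{lower}
Consider the objectives of Section~\ref{construction}, with $u$ uniform on $\{\pm1\}^d$. For every power-gradient method with budget $e^k$,
\[
\Prob\big(\text{the run succeeds and does not follow }(P_1,\dots,P_m)\big)\le3me^{-k}.
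\]
\end{theorem}

Taking wide windows makes the first bound polynomial and leaves the second exponential.

\begin{corollary}\label{wrapup}
Take $q=k^2$. For each sequence below, the run in Theorem~\ref{upper} needs only $O(m^5k^{14}\delta^{-2})$ gradients. Every power-gradient method of the stated kind with budget $e^k=e^{d/(5m)}$ succeeds with probability at most $3me^{-k}$ for uniform $u$.
\begin{enumerate}
\item For the sequence $(1,k^4)$: methods that use a single power.
\item For $P_i=k^{4(i-1)}$, $i=1,\dots,m$: methods that use fewer than $m$ distinct powers, even if these are chosen adaptively.
\item For the pair $(k^4,1)$ repeated $h$ times, so that $m=2h$: methods that lower their power fewer than $h$ times.
\end{enumerate}
In the first two cases the successful run is an instance of Prog-PowerHP. In the third, the lower bound applies to Prog-PowerHP with $K=1$ under every tuning.
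\end{corollary}
\begin{proof}
We have $\omega k\le4/\pi$, so $e^{\omega k}<4$. The windows $I_q(k^{4i})=(k^{4i-2},k^{4i+2})$ are disjoint. Following the sequence therefore requires two distinct powers, $m$ distinct powers, and $h$ decreases, respectively. Apply Theorems~\ref{upper} and~\ref{lower}.
\end{proof}

\subsection{The Cost of Skipping a Window}\label{sec-skip}
The next result applies to general objectives. Its estimator queries at random powers $N$, raises the normalized length of each answer to the exponent $\sqrt{P/N}$, and averages with signed weights.

\begin{theorem}\label{emulate}
Let $q>1$ and $P>0$. Suppose that $f_w(x)\le0$ and $\|\nabla_wf_w(x)\|\le L_0$, with $L_0$ known. For every $w$ and $n\ge1$, there is an estimator $\hat g$ that uses $n$ nonadaptive queries at $w$, all with powers outside $I_q(P)$, and satisfies
\[
\Big(\E\big\|\hat g-\E_x[g_P(w,x)]\big\|^2\Big)^{1/2}\le\frac{CL_0}{\omega(1-\omega)}\,n^{-\omega/2}.
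\]
\end{theorem}

\begin{corollary}\label{sharp}
Fix $q>1$ and $P>0$, and take $m=1$ and $P_1=P$. Let $J$ be the smallest batch size allowed in Theorem~\ref{upper} for $\delta=\frac14$. As $k\to\infty$, the smallest budget with which a power-gradient method avoiding $I_q(P)$ succeeds with probability $0.9$ for every $u$ is $J^{1/\omega+o(1)}$. Also, the exponent $\omega/2$ in Theorem~\ref{emulate} cannot be increased, even under Assumption~\ref{reg} and with adaptive queries at arbitrary points.
\end{corollary}
\begin{proof}
We have $J=e^{(\omega+o(1))k}$, and Theorem~\ref{lower} shows that the budget exceeds $e^k$. By Lemma~\ref{profile}(1), $P\,\E[g_P(0,x)]=\lambda u/(2d)$. Suppose this vector is estimated with root mean square error at most $\lambda/(8d)$. Multiplying the estimate by $2d/\lambda$ gives a successful candidate with probability at least $15/16$. Since $PL_0\le C$ and $\lambda/d\ge ck^{-7}e^{-\omega k/2}$, Theorem~\ref{emulate} attains this error with $k^{O_q(1)}e^k$ queries. An estimator with a larger exponent would attain it with $o(e^k)$ queries, contradicting Theorem~\ref{lower}.
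\end{proof}

\subsection{Larger Populations}\label{sec-pop}
When $K>1$, the update (\ref{update}) uses one sample at several points. To cover this, let an \emph{averaged query} consist of a power $N$ and any points $w_1,\dots,w_K$. It returns $K^{-1}\sum_hg_N(w_h,x)$ for one fresh $x$, and it costs $K$ units of the budget.

\begin{theorem}\label{population}
For all sufficiently large $k$ and $d=10k$, there are objectives indexed by $u\in\{\pm1\}^d$ that satisfy Assumption~\ref{reg} with $w^*=u$ and $L_0,L_1\le Ce^{-3k}$, and have the following properties.
\begin{enumerate}
\item Two steps of Prog-PowerHP, with powers $1$ and $k^4$, $K=1$, $J=O(k^{14})$, and step sizes and radii that do not depend on $u$, give $\|\mu_2-w^*\|\le\frac14$ with probability at least $0.9$.
\item For uniform $u$, every method that makes averaged queries at a single power with budget $e^k$ succeeds with probability at most $8e^{-k}$.
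\end{enumerate}
\end{theorem}

\begin{remark}
The step size in Theorem~\ref{population} is exponentially large, to compensate for the small amplitude. We prove the results on the order of the powers only for one point per sample. Methods that see separate gradients of one sample at several points are outside both models.
\end{remark}

\section{Explanation of Results}
In our examples $G$ is constant outside a unit ball. What guides the algorithm is the law of the individual samples, which the power reweights. The separations therefore come from the feature that distinguishes \cite{xu} from its predecessors, namely that the exponential is taken inside the expectation over the data. They make no claim about deterministic objectives, or about the cause of the experimental gains in \cite{xu}.

The lower bounds are consistent with the rate in \cite{xu}. That rate concerns the norm of the surrogate gradient, which can be very small far from $w^*$. Corollary~\ref{wrapup}(3) shows that, for $K=1$, no increasing schedule turns it into a polynomial bound for locating $w^*$, even on problems that the same update solves in two steps.

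\section{Conclusion}
For methods that see only power-transformed gradients, one per sample, the schedule of the power can decide between polynomial and exponential cost. A progressive power can be exponentially better than every fixed power, and a decreasing power can be exponentially better than every progressive one. Gradients from a skipped window can be reconstructed from the other powers, with optimal error exponent $\omega/2$. It remains open whether similar separations occur in standard statistical models such as phase retrieval.

\section{Appendix}
Put $c_q:=\cosh(\frac12\log q)>1$ and $\vartheta:=\frac\pi2(1-\omega)$. Since $\sin(2\arctan q^{-1/2})=2\sqrt q/(1+q)$, we have
\begin{equation}\label{angle}
c_q\cosh(i\vartheta)=c_q\cos\vartheta=1 .
\end{equation}

\subsection{Proof of Lemma~\ref{density}}
\begin{proof}
\textbf{An analytic function that is small outside the window.}
Let $\gamma=\pi/2+2/k<\pi$ and $S=\{\zeta\in\mathbb C:|\im\zeta|<\gamma\}$. On $S$, the map $\cosh$ identifies only $\zeta$ with $-\zeta$. Hence every even analytic function on $S$ is an analytic function of $\cosh\zeta$. The complement of $\cosh(S)$ is
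\[
\{y_1+iy_2:\ y_1<0,\ y_1^2/\cos^2\gamma-y_2^2/\sin^2\gamma\ge1\},
\]
and multiplication by $c_q$ maps this set into itself. Thus $\cosh(S)/c_q\subset\cosh(S)$, and
\[
T(\zeta):=\cos(k\psi/\pi),\qquad\text{where }\psi\in S\text{ and }c_q\cosh\psi=\cosh\zeta,
\]
defines an analytic function on $S$ that is real on the real axis. It satisfies
\begin{equation}\label{Tbounds}
|T|\le2e^{k/2}\ \text{on }S,\qquad
|T(\zeta)|\le1\ \text{for real }|\zeta|\ge\tfrac12\log q,\qquad
T(0)\ge\tfrac12e^{(1-\omega)k/2}.
\end{equation}
The first bound uses $|\im\psi|<\gamma$. The second holds because $\psi$ is then real. The third follows from $\psi=\pm i\vartheta$, by (\ref{angle}).

\medskip\noindent\textbf{The density.}
Let $\Phi(z)=z^2(1+z)^{-6}$. For $|\arg z|,|\arg z'|\le\pi/2+1/k$, define
\[
M(z,z'):=\Phi(z)\Phi(z')\,T\big(\tfrac12(\log z-\log z')\big),
\]
and extend $M$ continuously by zero where $zz'=0$. As $\pi/2+1/k<2\pi/3$, we have $|1+z|\ge(1+|z|)/2$ in this sector. Therefore
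\begin{equation}\label{Mbound}
|M(z,z')|\le Ce^{k/2}\frac{|z|^2}{(1+|z|)^6}\frac{|z'|^2}{(1+|z'|)^6}.
\end{equation}
Set
\[
\tilde\nu(t,\ell):=\frac1{(2\pi i)^2}\int_{i\R}\int_{i\R}e^{zt+z'\ell}M(z,z')\,dz\,dz'.
\]
This function is real, because $M(\bar z,\bar z')=\overline{M(z,z')}$. By (\ref{Mbound}), it may be differentiated twice in $t$ under the integral, and these derivatives are continuous. Closing a contour to the right shows that $\tilde\nu=0$ if $t\le0$ or $\ell\le0$.

For $t,\ell\ge0$, rotate both contours onto the rays of argument $\pm(\pi/2+1/k)$. The arcs at zero and infinity contribute nothing, by (\ref{Mbound}). On the rays $|e^{zt}|\le e^{-|z|t/(2k)}$, and for $j=0,1,2$,
\[
\int_0^\infty\frac{y^{2+j}}{(1+y)^6}e^{-yt/(2k)}\,dy\le\min\{1,16k^3t^{-3}\}\le Ck^3(1+t)^{-3}.
\]
Hence $|\partial_t^j\tilde\nu|\le C_1k^6e^{k/2}p$ for an absolute constant $C_1$. The function $\Phi$ is the Laplace transform of $\varphi(t)=\frac{d^2}{dt^2}(t^5e^{-t}/120)$. Enlarge $C_1$ so that also $|\varphi(t)\varphi(\ell)|\le C_1p(t,\ell)$. Then
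\[
\nu:=\tilde\nu/(C_1k^6e^{k/2})
\]
satisfies (1).

By Fourier inversion, the Laplace transform of $\tilde\nu$ equals $M$ on $i\R\times i\R$. Both functions are bounded and continuous on the product of the closed right half-planes, and analytic in each variable in the open half-plane. The maximum principle, applied to one variable at a time, shows that they agree there. Now (2) follows from $M(0,1)=0$, $M(1,1)=2^{-12}T(0)$ and (\ref{Tbounds}).

\medskip\noindent\textbf{The projections.}
The image of $\tilde\nu$ under $(t,\ell)\mapsto rt+\ell$ has Laplace transform $y\mapsto M(ry,y)$. This vanishes if $r=0$. If $r>0$, it equals $T(\frac12\log r)\Phi(ry)\Phi(y)$. By uniqueness of Laplace transforms, the image is $T(\frac12\log r)$ times the image of $\varphi(t)\varphi(\ell)$. For $r\notin(1/q,q)$ this factor has modulus at most one, so
\[
|\nu(\{rt+\ell\in U\})|\le k^{-6}e^{-k/2}p(\{rt+\ell\in U\}).
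\]
This proves (3).
\end{proof}

\subsection{Proof of Lemma~\ref{profile}}
\begin{proof}
\textbf{The reference law.}
Under $\mathcal Q_0$, draw independently $(a,\ell)\sim p$, two uniform signs $s,s'$, and a time $\tau$. The time is $0$ with probability $1/2$ and otherwise uniform on $(0,2)$. Put $v=e^{-\ell}$ and
\[
X(y):=\int_\tau^y\big(v-(\tau-y')_+\big)_+\,dy'\quad(0\le y\le1),
\qquad Y(\theta):=-2-a-s'X(\tfrac12-s\theta).
\]
Thus $a+X$ is the position of a particle that starts from rest, accelerates at unit rate until time $\tau$, and then keeps speed $v$. We have $|X|\le1$ and $0\le X'\le1$, and $X'$ is $1$-Lipschitz. This gives the pathwise bounds on $Y$.

Changing the sign of $s'$ changes the sign of $Y'$, so $\E_{\mathcal Q_0}Y'(\theta)=0$. Changing the sign of $s$ fixes $Y(0)$ and changes the sign of $Y'(0)$. Since $e^YY'$ is $(2/e)$-Lipschitz, it follows that $|\E_{\mathcal Q_0}e^{Y(\theta)}Y'(\theta)|\le|\theta|$.

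\medskip\noindent\textbf{The perturbation.}
For $t\in\R$ and $0<v\le1$, define
\[
A(t,v):=\int_0^{\log(1/v)}e^{-\ell'}\partial_t\nu(t,\ell')\,d\ell',
\qquad B(t,v):=\frac{\nu(t,\log(1/v))}{v}-A(t,v).
\]
Both vanish for $t\le0$. Since $\partial_vA=-v\,\partial_t(A+B)$, we have
\begin{equation}\label{transport}
v\,\partial_tA+\partial_vA=-v\,\partial_tB,\qquad A(t,1)=0 .
\end{equation}
Lemma~\ref{density}(1) gives $|A|,|\partial_tA|\le2(1+t)^{-3}$ for $t\ge0$. As $e^{-\ell}\le4(1+\ell)^{-3}$, we get $|vB|,|v\,\partial_tB|\le3p(t,\ell)$ at $v=e^{-\ell}$. Let
\[
R:=\frac{vB(a,v)}{6p(a,\ell)}\ \text{ if }\tau=0,
\qquad R:=\frac{v^2\partial_tB(a,v)}{3p(a,\ell)}\ \text{ if }\tau>0,
\qquad \frac{d\mathcal Q_u}{d\mathcal Q_0}:=1+us\mathbf 1_{\{s'=1\}}R .
\]
Then $|R|\le1$, and $\mathcal Q_u$ is a probability law by the symmetry of $s$. Its density is at most $2$ and $\E_{\mathcal Q_0}a=1$, so $\E|Y(0)|\le C$. In the variables $(a,v,\tau)$, the signed measure $12R\,d\mathcal Q_0$ is
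\begin{equation}\label{signed}
\big[B(a,v)\,\delta_0(d\tau)+v\,\partial_tB(a,v)\mathbf 1_{(0,2)}(\tau)\,d\tau\big]\,da\,dv .
\end{equation}

\medskip\noindent\textbf{Its one-point marginals.}
Fix $y\in[0,1]$. We compute the density at $(t,v)$ of the pair $(a+X(y),X'(y))$ under (\ref{signed}), on the set $X'(y)>0$. Particles with $\tau\le y$ contribute
\[
B(t-vy,v)+\int_0^yv\,\partial_tB\big(t-v(y-\tau),v\big)\,d\tau=B(t,v).
\]
Now let $\tau=y+h$ with $h>0$. A particle with position $t$ and speed $v>0$ at time $y$ has position $t+vh+h^2/2$ and speed $v+h$ at time $\tau$. This change of variables has Jacobian one. By (\ref{transport}), these particles contribute
\[
\int_0^{1-v}(v+h)\,\partial_tB\big(t+vh+\tfrac{h^2}2,v+h\big)\,dh
=-\int_0^{1-v}\frac d{dh}A\big(t+vh+\tfrac{h^2}2,v+h\big)\,dh=A(t,v).
\]
The total is $\nu(t,\log(1/v))/v$, whatever the value of $y$. On $\{s'=1\}$ we have $Y=-2-(a+X)$ and $Y'=sX'$, and each value of $(s,s')$ has probability $1/4$. Hence, for every $\theta$ and every bounded measurable $\Xi$ with $\Xi(\cdot,0)=0$,
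\begin{equation}\label{marginal}
(\E_{\mathcal Q_u}-\E_{\mathcal Q_0})\,\Xi\big(Y(\theta),Y'(\theta)\big)
=\frac u{48}\sum_{s=\pm1}s\iint\Xi(-2-t,se^{-\ell})\,\nu(t,\ell)\,dt\,d\ell .
\end{equation}
Applying this to $Y'$ and to $e^YY'$, and using Lemma~\ref{density}(2), proves (1).

\medskip\noindent\textbf{The likelihood ratio.}
Let $Z=e^{rY(\theta)}Y'(\theta)$. For a Borel set $U\not\ni0$, put
\[
\Pi(U):=\sum_{s=\pm1}p\big(\{se^{-2r}e^{-(rt+\ell)}\in U\}\big).
\]
By (\ref{marginal}) and Lemma~\ref{density}(3),
\[
|\mathcal Q_u(Z\in U)-\mathcal Q_0(Z\in U)|\le e^{-k/2}\,\Pi(U)/96.
\]
For each $s$, the event $\{\tau=0,s'=-1\}$ with that value of $s$ has $\mathcal Q_0$-probability $1/8$. On it, $Y'=-se^{-\ell}$ and $Y=-2-t$, where $t=a-v(\frac12-s\theta)$. The conditional density of $(t,\ell)$ is at least $p(t+1,\ell)\ge p(t,\ell)/8$ for $t\ge0$. Thus $\mathcal Q_0(Z\in U)\ge\Pi(U)/64$. Finally, (\ref{marginal}) applied to $\mathbf 1_{\{Y'\ne0\}}$ shows that the atom of $Z$ at zero has the same mass under both laws. This proves (2).
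\end{proof}

\subsection{Proof of Lemma~\ref{valid}}
\begin{proof}
The gradients and Hessians of the functions $\theta_j$ have norms bounded by an absolute constant. The chain rule and Lemma~\ref{profile} give the bounds on $L_0$ and $L_1$ for hint samples. They are immediate for (\ref{peak}).

Every hint sample is at most $-1/\bar P$, while the peak sample takes values in $[-1/\bar P,0]$. Thus $\Psi$ equals (\ref{peak}), and $f_w(x)=\Psi(w)$ with probability at least $1/2$. By Lemma~\ref{profile}, $\E_{\mathcal Q_{u_j}}Y(\theta)$ is finite and does not depend on $\theta$. Hence $G-\Psi/2$ is constant. The remaining claims follow from (\ref{peak}).
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}
\begin{proof}
Let $\epsilon=\delta/\sqrt m$. Suppose that, before step $i$, each block $i'<i$ of the iterate is within $\epsilon$ of $u^{(i')}$ and all other blocks are zero. This holds for $i=1$. Let $w$ be the Gaussian point of step $i$. By Markov's inequality, $\|w-\mu_{i-1}\|\le\lambda\epsilon/2\le1/8$, except with probability $4d/(J\lambda^2\epsilon^2)$. Condition on such a $w$.

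The gates $\Gamma_1,\dots,\Gamma_i$ equal one at $w$, the later gates equal zero, and all gates have zero gradient. Also, $\rho'(w_j)=0$ in the blocks before $i$, and $\|w-u\|>1$. Therefore only the hint samples of block $i$ have a nonzero gradient. For these,
\[
P_i\,g_{P_i}(w,x)=e^{Y(w_j)}Y'(w_j)\,e_j,
\]
which has norm at most one. So step $i$ changes only block $i$.

Each coordinate is selected with probability $1/(2d)$. By Lemma~\ref{profile}(1), the conditional mean of $\mu_i^{(i)}$ is within $\|w^{(i)}\|/\lambda\le\epsilon/2$ of $u^{(i)}$. Its conditional variance is at most $4d^2/(J\lambda^2)$. Hence $\|\mu_i^{(i)}-u^{(i)}\|\le\epsilon$, except with probability $16d^2/(J\lambda^2\epsilon^2)$.

By induction, $\|\mu_m-u\|\le\delta$ except with probability $20m^2d^2/(J\lambda^2\delta^2)$. This is at most $0.1$ for the stated $J$, because $d=5km$ and $\lambda\ge ck^{-6}e^{-\omega k/2}$.
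\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
\begin{proof}
List the query points in order, followed by the candidates. A point $w$ \emph{hits block $i$} if $\|w^{(i)}-u^{(i)}\|<1$. A query $(N,w)$ is \emph{$i$-useful} if $N\in I_q(P_i)$ and $\Gamma_i(w)\ne0$. Let $E_i$ be the event that some listed point hits block $i$ while no strictly earlier query is $i$-useful.

\medskip\noindent\textbf{Reduction to one block.}
Suppose that the run succeeds and no $E_i$ occurs. A candidate hits block $m$, so some query is $m$-useful. If $m\ge2$, this query hits block $m-1$, since $\Gamma_m(w)\ne0$. A strictly earlier query is then $(m-1)$-useful. Continuing in this way shows that the run follows $(P_1,\dots,P_m)$. It is therefore enough to prove that $\Prob(E_i)\le3e^{-k}$.

\medskip\noindent\textbf{A modified experiment.}
Fix $i$, the randomness of the method, and all blocks of $u$ other than $u^{(i)}$. For $z\in\{\pm1\}^{5k}\cup\{0\}$, let $\Prob_z$ be the law of the run after three changes.
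\begin{itemize}
\item The peak sample, and the hint samples of block $i+1$ if $i<m$, return zero.
\item The hint samples of block $i$ use $Y\sim\mathcal Q_{z_j}$.
\item The run stops when the method proposes an $i$-useful query. That point is listed, but the query is not answered.
\end{itemize}
When $u^{(i)}=z$, the first change affects only queries that hit block $i$. Thus $\Prob(E_i\mid u^{(i)}=z)\le\Prob_z(H_z)$, where $H_z$ is the event that some listed point satisfies $\|w^{(i)}-z\|<1$.

\medskip\noindent\textbf{Change of measure.}
In the modified experiment, only the answers from block $i$ depend on $z$. Such an answer is
\[
P_i^{-1}e^{rY(\theta_j(w))}Y'(\theta_j(w))\,\nabla\theta_j(w),\qquad r=N/P_i .
\]
An answered query has either $r\notin(1/q,q)$ or $\Gamma_i(w)=0$. In the second case $\Gamma_i$ is at a minimum, so $\nabla\theta_j(w)=0$. By Lemma~\ref{profile}(2), the conditional law of each answer under $\Prob_z$ therefore has a density within $e^{-k/2}$ of one with respect to $\Prob_0$. This density has mean one, so its second moment is at most $1+e^{-k}$. There are at most $e^k$ answers, which gives
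\[
\E_{\Prob_0}\Big[\Big(\frac{d\Prob_z}{d\Prob_0}\Big)^2\Big]\le(1+e^{-k})^{e^k}\le e .
\]
By the Cauchy--Schwarz inequality, $\Prob_z(H_z)\le\sqrt{e\,\Prob_0(H_z)}$.

The open unit balls around the sign vectors are disjoint, and at most $2e^k$ points are listed. Hence $\sum_z\Prob_0(H_z)\le2e^k$, with the sum over $\{\pm1\}^{5k}$. Averaging over $z$ and using concavity of the square root,
\[
\Prob(E_i)\le\big(2e\cdot e^k\,2^{-5k}\big)^{1/2}\le3e^{-k}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{emulate}}
\begin{proof}
Samples with $\nabla_wf_w(x)=0$ will contribute zero to both the estimator and its target. Fix any other sample. Let $\mathbf e$ be the direction of its gradient, and put
\[
t=-Pf_w(x)\ge0,\qquad \ell=\log\frac{L_0}{\|\nabla_wf_w(x)\|}\ge0,\qquad
h(\zeta)=\exp(-te^{\zeta}-\ell e^{-\zeta}).
\]
Then $|h|\le1$ on the strip $|\im\zeta|\le\pi/2$, and $g_P=L_0h(0)\mathbf e$. For real $\zeta$ and $N=Pe^{2\zeta}$, the vector
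\begin{equation}\label{observable}
h(\zeta)\,\mathbf e=\Big(\frac{\|g_N\|}{L_0}\Big)^{\sqrt{P/N}}\frac{g_N}{\|g_N\|}
\end{equation}
can be computed from the answer at power $N$.

\medskip\noindent\textbf{Extrapolation.}
The entire function $\frac12(h(\zeta)+h(-\zeta))$ is even and $2\pi i$-periodic, so it is an entire function of $\cosh\zeta$. Let $H(\psi)$ be its value at $\cosh\zeta=c_q\cosh\psi$. Since $\cosh$ maps the strip onto the closed right half-plane, $|H|\le1$ for $|\im\psi|\le\pi/2$. By (\ref{angle}), $H(i\vartheta)=h(0)$. For real $\psi$, we may take $\zeta$ real, and then $|\zeta|\ge\frac12\log q$.

Let $\Lambda=\pi^{-1}\log n$ and
\[
\kappa(\psi):=\frac{\exp\big(i\Lambda(\psi-i\vartheta)-(\psi-i\vartheta)^2\big)}{2\pi i\,(\psi-i\vartheta)} .
\]
The residue theorem gives $\int_\R H\kappa-\int_{\R+i\pi/2}H\kappa=h(0)$. On the two lines, the imaginary part of $\psi-i\vartheta$ is $-\pi(1-\omega)/2$ and $\pi\omega/2$, respectively. Since $h(0)$ is real and $H$ is real on $\R$, we obtain
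\begin{equation}\label{carleman}
\Big|\int_\R H\,\re\kappa-h(0)\Big|\le\frac C\omega\,n^{-\omega/2},
\qquad W:=\int_\R|\kappa|\le\frac C{1-\omega}\,n^{(1-\omega)/2}.
\end{equation}

\medskip\noindent\textbf{The estimator.}
Draw a real $\psi$ with density $|\kappa|/W$, and set $\zeta=\pm\operatorname{arcosh}(c_q\cosh\psi)$ with a uniform sign. Query at $N=Pe^{2\zeta}$, which lies outside $I_q(P)$. If the answer is zero, return zero. Otherwise return (\ref{observable}) multiplied by $L_0W\re\kappa(\psi)/|\kappa(\psi)|$.

The returned vector has norm at most $L_0W$. Its mean given $x$ is $L_0\mathbf e\int_\R H\re\kappa$. By (\ref{carleman}), the average of $n$ independent copies has bias at most $CL_0n^{-\omega/2}/\omega$ and standard deviation at most $L_0W/\sqrt n\le CL_0n^{-\omega/2}/(1-\omega)$.
\end{proof}

\subsection{Proof of Theorem~\ref{population}}
\begin{proof}
Take $q=k^2$, $m=2$, $(P_1,P_2)=(1,k^4)$ and $\eta=e^{-3k}$. Modify Section~\ref{construction} by setting all gates equal to one, multiplying (\ref{peak}) by $\eta$, and using the profiles
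\[
Y(\theta)=-2-a+\eta se^{-\ell}\theta,\qquad
(a,\ell,s)\text{ having density }\tfrac12\big(p(a,\ell)+u_js\,\nu(a,\ell)\big).
\]
We still have $Y\le-1$ and $\E Y'=0$. The proof of Lemma~\ref{valid} applies, and gives $L_0,L_1\le C\eta$.

\medskip\noindent\textbf{Part (1).}
Here $\lambda_0\ge ck^{-6}$. Use $\mu_0=0$, $\alpha_t=2e^2d/(\eta\lambda_0)$ and $\sigma_t\le J^{-1/2}$. At step $i$, consider a coordinate $j$ in a block $i'\ge i$ with $|w_j|\le\frac14$, and put $r=P_i/P_{i'}\le1$. For its hint samples, $P_ig_{P_i}$ has norm at most $\eta$ and mean
\[
\eta re^{-2r}\Big(u_j\iint e^{-rt-\ell}\nu+O(\eta)\Big)e_j .
\]
The integral is $\lambda_0$ if $i'=i$. If $i'>i$, it has modulus at most $e^{-k/2}$, by Lemma~\ref{density}(3).

Suppose that both Gaussian perturbations have norm at most $1/8$. Then the first increment has mean within $Ck^7e^{-k/2}$ of $(u^{(1)},0)$ and standard deviation at most $Ck^7/\sqrt J$. If $\mu_1$ is within $1/8$ of $(u^{(1)},0)$, the hint samples of block $1$ have zero gradient in step $2$. The second increment then satisfies the same bounds with $(0,u^{(2)})$. The peak sample has zero gradient in both steps. For $J\ge Ck^{14}$ and large $k$, Markov's inequality shows that both perturbations and both errors are at most $1/8$ with probability at least $0.9$.

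\medskip\noindent\textbf{Part (2).}
Consider an averaged query at power $N$ and a hint sample of block $i$, and put $r=N/P_i$. Since $\rho'\ge0$, the answer can be written as
\[
\frac{\eta s}{P_i}\Big(\frac1K\sum_{h=1}^K\rho'(w_{h,j})\Big)e^{-\ell-r(2+a+\xi)}\,e_j,\qquad|\xi|\le\eta,
\]
where $\xi$ depends on the query and on $(j,s,\ell)$, but not on $a$.

Extend the density of $(a,\ell,s)$ by zero to $a<0$. By Lemma~\ref{density}(1), its variation in $a$, integrated over $\ell$ and summed over $s$, is at most $5$. Replacing $\xi$ by zero therefore changes the law of one answer by at most $3\eta$ in total variation. It changes the law of the whole run by at most $3\eta e^k\le e^{-k}$.

After this replacement, the answer is a function of the query and of $(j,s,ra+\ell)$. If $N\notin I_q(P_i)$, Lemma~\ref{density}(3) shows that its law has a density within $e^{-k/2}$ of one with respect to the law obtained with $u^{(i)}=0$. The proof of Theorem~\ref{lower} now applies, with all points of a query listed together, and gives $\Prob(E_i)\le4e^{-k}$. A single power lies in at most one of the two windows, so success implies $E_1\cup E_2$.
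\end{proof}

\end{document}
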